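# Patrols Times Attacks: Learning Adversary Models When Strategies Are Not Recorded

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haghtalab et al. [2016] showed that three known defender strategies suffice to learn a quantal response attacker with linear utilities. Field records, however, contain patrols rather than the mixed strategies behind them. We determine how far the guarantee extends to such records. Suppose that each period has its own unknown strategy and yields $s$ patrols and $m$ attacks, all independent given that strategy. For a fixed number of targets, bounded linear utilities, sufficiently diverse strategies and $s\ge2$, the best worst-case error attainable with unlimited periods lies between $(c/s)^{s(m+1)}$ and $(C/s)^{s(m+1)}$. For $s=1$ it is bounded away from zero. In particular, when $s=m$, the period length necessary and sufficient for error $\epsilon$ is $(1+o(1))\sqrt{2\ln(1/\epsilon)/\ln\ln(1/\epsilon)}$. If the records form three labeled, well-separated seasons, with drift $\eta\to0$ within each, then for fixed $m$ and fixed odd $s$ the optimal error is $\Theta(\eta^{sm+s+m})$. Treating each season as a single strategy gives $\Theta(\eta^2)$.

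## 1 Introduction

In a Stackelberg security game, a defender randomizes over patrols, and an attacker reacts to the resulting coverage probabilities. Planning requires a model of this reaction, and in wildlife protection the model is usually fitted to historical data. Haghtalab et al. [2016] gave a strong guarantee for this task. A quantal response attacker with linear utilities can be learned within error $\epsilon$ from three sufficiently different strategies, with a number of attacks per strategy proportional to $\epsilon^{-2}$.

Their estimator takes the coverage probabilities as input. In their concluding discussion, they point out that historical data contains only the patrols that were carried out. They suggest grouping the data into a few large blocks, such as winters, and regarding each block as one strategy.

This works if the strategy is constant within a block. Suppose instead that it changes from week to week. A single week then reveals little about its own strategy, and pooling weeks distorts the attacker's nonlinear response. How accurately can the attacker be learned from many short periods, each with an unknown strategy?

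### 1.1 Our Results

We study logs with $s$ patrols and $m$ attacks per period. In this overview the number of targets, the bound on the linear utilities, and the diversity of the strategies are fixed.

Our first contribution is a lower bound. We construct two different attackers that produce *identically distributed* logs, however many periods are observed. Their parameters differ by $(c/s)^{s(m+1)}$. The construction needs only three strategies and a small fluctuation in the coverage of one target. With one patrol per period, a second construction gives a constant gap for every $m$.

Our second contribution is an estimator that matches this bound for $s\ge2$, up to the constant in the base (Theorem 3.1). The number of attainable digits of accuracy therefore grows with the *product* of the numbers of patrols and attacks. To reach error $\epsilon$, each unknown strategy needs only
$$(1+o(1))\sqrt{\frac{2\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}}$$
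patrols and as many attacks, and the constant is optimal. A total of $\epsilon^{-2-o(1)}$ observations suffices (Corollary 3.6).

Third, we examine the proposal to pool the data into three seasons. If the strategy drifts by $\eta$ within a season, pooling has worst-case error $\Theta(\eta^2)$. For fixed $m$ and odd $s$, the optimal error is $\Theta(\eta^{sm+s+m})$ (Theorem 3.7). With three patrols and three attacks per period, this is $\Theta(\eta^{15})$.

Finally, the bound on period length also holds for finding an $\epsilon$-optimal defender strategy in the worst case, up to a factor of $\sqrt2$ (Theorem 3.8).

### 1.2 Related Work

The closest work is that of Haghtalab et al. [2016], whose attacker model and notion of uniform learning we adopt. Sinha et al. [2016] give PAC guarantees, and Wu et al. [2022] extend utility recovery to general Stackelberg games. In all three papers the learner knows the mixed strategies. We know of no earlier guarantee in this literature for strategies that are both unrecorded and changing.

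Statistically, the unknown strategies are incidental parameters [Neyman and Scott, 1948]. Bonhomme [2012] eliminates such parameters through exact moment conditions, and Dhaene and Weidner [2023] propose approximate conditions when exact ones do not exist. Our estimator is of the latter kind. For average effects in nonlinear panels, Beyhum et al. [2026] obtain bias that is exponentially small in the number $d$ of observations per unit. In our problem the optimal error for $s=m=d$ is $\exp(-(1+o(1))d^2\ln d)$. We also use two standard statistical ideas: repeated measurements as instruments [Hausman et al., 1991], and polynomial approximation paired with moment matching [Wu and Yang, 2016].

Our polynomials are the classical Hermite–Padé approximants to the exponential [Mahler, 1932; Wielonsky, 1997]. The scale $d^2\ln d$ appears in the work of Coman and Poletsky [2003] on polynomials that are small on the exponential curve. For learning, smallness at the true parameter is not enough, since a wrong parameter must also be detected. We show that the approximants have the right *sign* away from the curve, using the probabilistic representation of Pólya frequency functions [Schoenberg, 1951].

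## 2 Preliminaries

Let $T=\{1,\dots,n\}$, $n\ge2$, be the targets. A *patrol* is a subset of $T$. We assume that singletons are feasible patrols, and that subsets of feasible patrols are feasible. A *strategy* is a distribution over feasible patrols. Its coverage vector $\mathbf p$ lists the probability that each target is patrolled.

The attacker has utilities $u_t(x)=w_tx+c_t$, with $|u_t|\le B$ on $[0,1]$ for a known $B\ge2$. Target $t$ is attacked with probability
$$D^{\mathbf p}(t)=\frac{e^{u_t(p_t)}}{\sum_{i\in T}e^{u_i(p_i)}}.$$
Thus $\rho\le D^{\mathbf p}(t)\le e^{4B}\rho$, where $\rho=e^{-2B}/n$.

An estimate $\hat u$ has *error* at most $\epsilon$ if, for some common shift $c$, we have $|\hat u_t(x)+c-u_t(x)|\le\epsilon$ for all $t$ and $x\in[0,1]$. If two attackers differ by $\Delta$ in some slope, no estimate has error below $\Delta/4$ for both.

**Logs.** A log has $K$ periods. The strategy of a period may be random and may depend on earlier periods. Given the strategy and the past, the period's *record* consists of $s$ patrols drawn from the strategy and $m$ attacks drawn from $D^{\mathbf p}$, all independent. The learner sees only the records.

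**Diversity.** For $t<n$, write
$$\mathbf z_t(\mathbf p)=(p_t,p_n,1),\qquad \theta_t^*=(w_t,-w_n,c_t-c_n),$$
so that $\theta_t^*\cdot\mathbf z_t(\mathbf p)=\ln(D^{\mathbf p}(t)/D^{\mathbf p}(n))$. Given estimates $\hat\theta_t$, set $\hat u_t(x)=\hat\theta_{t,1}x+\hat\theta_{t,3}$ for $t<n$ and $\hat u_n(x)=-\hat\theta_{1,2}x$. The error is then at most $2\max_t\|\hat\theta_t-\theta_t^*\|$, in the Euclidean norm.

Three coverage vectors are *$\lambda$-separated* if, for every $t<n$, their vectors $\mathbf z_t$ have determinant at least $\lambda$ in absolute value. This is the determinant condition of Haghtalab et al. [2016]. A sequence $\mathbf p^{(1)},\dots,\mathbf p^{(K)}$ is *$\kappa$-diverse* if
$$\frac1K\sum_k\mathbf z_t(\mathbf p^{(k)})\,\mathbf z_t(\mathbf p^{(k)})^\top\succeq\kappa I\quad\text{for all }t<n.$$
A $3\times3$ matrix with entries in $[0,1]$ has least singular value at least $2|\det|/9$. Hence, for $K\ge3$, a sequence containing $\lfloor K/3\rfloor$ disjoint $\lambda$-separated triples is $(\lambda^2/102)$-diverse.

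A learner *attains error $\epsilon$ with confidence $1-\delta$* if, for every attacker and every way of choosing strategies,
$$\Pr[\text{the strategies are }\kappa\text{-diverse and the error exceeds }\epsilon]\le\delta.$$
The *resolution* $\epsilon^*(s,m)$ is the infimum of the errors attainable with confidence $2/3$ for all sufficiently large $K$.

The letters $c$ and $C$ denote positive constants that may change between occurrences.

## 3 Theoretical Results

Our main result is the following.

**Theorem 3.1.** *For every $n\ge2$ there is $\kappa_0(n)>0$ with the following property. For $B\ge2$ and $0<\kappa\le\kappa_0(n)$, there are $c,C>0$, depending only on $n,B,\kappa$, such that for all $s\ge2$ and $m\ge1$,*
$$\left(\frac cs\right)^{s(m+1)}\le\epsilon^*(s,m)\le\min\left\{\left(\frac Cs\right)^{s(m+1)},\;Ce^{-cm}\right\}.$$
*Moreover, $\epsilon^*(1,m)\ge1/4$ for every $m$.*

The second term of the minimum covers small $s$. It shows that two patrols per period already give error exponentially small in $m$.

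We prove the upper bounds in Section 3.1 and the lower bounds in Section 3.2. Section 3.3 treats three drifting strategies, and Section 3.4 treats planning.

### 3.1 Learning from Short Periods

The first upper bound has a finite-sample form. In this subsection, $C$ depends only on $B$.

**Theorem 3.2.** *Let $r$ be even with $2\le r\le s$, let $1\le\ell\le m$, and put $\varphi_0=\Pr[\mathrm{Bin}(m,2\rho)\ge\ell]$. Let $\kappa\in(0,1]$ and $\epsilon,\delta\in(0,1/2)$. If*
$$K\ge\frac{C^{r+\ell}}{(\kappa\varphi_0\epsilon)^2}\ln\frac{n}{\kappa\varphi_0\epsilon\delta},$$
*then error $\epsilon+\kappa^{-1}(C/r)^{r(\ell+1)}$ is attainable with confidence $1-\delta$.*

If $m\ge\ell/\rho$, then $\varphi_0\ge1/2$. For a given $\kappa$, the number of periods is then only logarithmic in $n$.

The idea is to compare a candidate log-odds $x=\theta\cdot\mathbf z_t$ with the true log-odds $y=\theta_t^*\cdot\mathbf z_t$, although neither is observed. Patrols give unbiased estimates of the powers $x^k$. Attacks give unbiased estimates of the exponentials $e^{jy}$, up to a common positive factor. By independence, we can estimate every product $x^ke^{jy}$.

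We therefore seek a combination of these products that has the sign of $x-y$, except when $x$ and $y$ are extremely close. The smallest example is
$$(x+2)+(x-2)e^y=(1+e^y)\bigl(x-2\tanh(y/2)\bigr).$$
The next lemma gives the general construction. Put $H=2B$.

**Lemma 3.3.** *Let $r\ge2$ be even, $\ell\ge1$, and $N=r(\ell+1)$. There are real polynomials $A_j(x)=\sum_{k=0}^{r-1}\alpha_{jk}x^k/k!$ with $|\alpha_{jk}|\le1$ such that, for $x,y\in[-H,H]$,*
$$\sum_{j=0}^{\ell}A_j(x)e^{jy}=\omega(x,y)(x-y)+R(x,y),$$
*where $\omega(x,y)\ge C^{-(r+\ell)}$ and $|R(x,y)|\le(C/r)^N|x|^{N-1}$.*

*Proof.* Let $a_j=j+\frac12$ and $j_0=\lfloor\ell/2\rfloor$. Define
$$\Phi(z)=\prod_{h=0}^{\ell}\frac{a_{j_0}-h}{z-h},\qquad\alpha_{jk}=\operatorname*{Res}_{z=j}\,(z-j)^k\Phi(z)^r.$$
The residue of $e^{zx}\Phi(z)^r$ at $j$ is then $e^{jx}A_j(x)$.

*Coefficients.* For $-1\le j<\ell$,
$$\left|\frac{\Phi(a_{j+1})}{\Phi(a_j)}\right|=\frac{\ell-j-1/2}{j+3/2}.$$
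This ratio is at least one exactly when $j<j_0$. Hence $|\Phi(a_j)|\le\Phi(a_{j_0})=1$ for $-1\le j\le\ell$.

On the circle $|z-j|=\frac12$ we have $|z-h|\ge|\operatorname{Re}z-h|$. The function $b\mapsto\sum_{h\ne j}\ln|b-h|$ is concave on $[a_{j-1},a_j]$, so it is minimized at an endpoint. Therefore $|\Phi|\le1$ on the circle, and $|\alpha_{jk}|\le1$.

*Sign.* For $-1\le j\le\ell$, let
$$g_j(x)=\frac1{2\pi i}\int_{a_j-i\infty}^{a_j+i\infty}e^{zx}\Phi(z)^r\,dz.$$
The integrand is $O(|z|^{-N})$ in vertical strips, so the residue theorem gives $g_j(x)-g_{j-1}(x)=e^{jx}A_j(x)$.

Let $\Gamma_0,\dots,\Gamma_\ell$ be independent $\mathrm{Gamma}(r,1)$ variables, and let $f_j$ be the continuous density of $X_j=\sum_h\Gamma_h/(a_j-h)$. We have $\mathbb E\,e^{-i\xi X_j}=(\Phi(a_j+i\xi)/\Phi(a_j))^r$. Fourier inversion gives
$$g_j(x)=\Phi(a_j)^re^{a_jx}f_j(x)\ge0,\tag{1}$$
because $r$ is even. With $\tau=e^{y-x}$, summation by parts yields
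$$\sum_{j=0}^\ell A_j(x)e^{jy}=(1-\tau)\sum_{j=0}^{\ell-1}g_j(x)\tau^j+\bigl(g_\ell(x)\tau^\ell-g_{-1}(x)\bigr).$$
Let $R$ be the last bracket, and let
$$\omega=\frac{1-\tau}{x-y}\sum_{j=0}^{\ell-1}g_j(x)\tau^j,$$
where the fraction equals $1$ at $x=y$.

*The weight.* The fraction is at least $e^{-2H}$. By (1), we may keep only the term $j_0$, which gives
$$\omega\ge e^{-2H}e^{x/2+j_0y}f_{j_0}(x).$$
Write $X_{j_0}=2(\Gamma_{j_0}-\Gamma_{j_0+1})+X'$. The coefficients in $X'$ are distinct numbers of the form $\pm(k+\frac12)^{-1}$ with $k\ge1$, and all but at most one occur in opposite pairs. Thus $|\mathbb EX'|\le2r/3$ and $\operatorname{Var}X'\le2r$. It follows that $\mathbb EX'^2\le2r^2$, so $\Pr[|X'|\le2r]\ge\frac12$.

If $f$ is the $\mathrm{Gamma}(r,1)$ density, then $\Gamma_{j_0}-\Gamma_{j_0+1}$ has density at $v$ equal to
$$\int_0^\infty f(\xi)f(\xi+|v|)\,d\xi\ge e^{-|v|}\int_0^\infty f^2=e^{-|v|}\binom{2r-2}{r-1}2^{1-2r}\ge\frac{e^{-|v|}}{4r}.$$
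Consequently $f_{j_0}(x)\ge e^{-H/2-r}/(16r)$, and $\omega\ge C^{-(r+\ell)}$.

*The remainder.* Both $X_\ell$ and $-X_{-1}$ are sums of $N$ independent exponential variables. The density of such a sum is at most the product of the rates times $|x|^{N-1}/(N-1)!$. For $j\in\{-1,\ell\}$, the product of the rates times $\Phi(a_j)^r$ equals $\prod_h|a_{j_0}-h|^r\le(\ell+1)^N$. By (1) and $N!\ge(N/e)^N$,
$$|R|\le2e^{(\ell+1)H}\frac{(\ell+1)^N|x|^{N-1}}{(N-1)!}\le2Ne^{(\ell+1)H}\left(\frac er\right)^N|x|^{N-1}.\qquad\square$$

We next turn a statistic with the right sign into an estimator. Fix $t<n$ and drop it from the notation. Let $\Theta$ be the set of $\theta$ with $|\theta\cdot(a,b,1)|\le H$ for all $a,b\in[0,1]$. This set is compact and convex, and it contains $\theta^*$. For the $i$th patrol $S_i$ of a record, put
$$\mathbf Z_i=(\mathbf 1[t\in S_i],\mathbf 1[n\in S_i],1),$$
so that $\mathbb E\mathbf Z_i=\mathbf z$.

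**Lemma 3.4.** *Suppose that for each $t<n$ there is a statistic $Y(\theta)$ of a record that does not use the last patrol, and that is bounded by $M$ and $M$-Lipschitz on $\Theta$. Suppose that under every strategy*
$$\mathbb EY(\theta)=\omega\,(\theta-\theta^*)\cdot\mathbf z+R,\qquad\omega\ge\omega_0>0,\quad|R|\le\beta,$$
*where $\omega$ and $R$ may depend on $\theta$ and on the strategy. Then for $\gamma,\delta\in(0,1/2)$ and $K\ge C\gamma^{-2}\ln(n/(\gamma\delta))$, error $8(\beta+M\gamma)/(\kappa\omega_0)$ is attainable with confidence $1-\delta$.*

*Proof.* Let $G(\theta)$ be the average of $Y(\theta)\mathbf Z_s$ over the periods. Let $\hat\theta$ minimize $\|G\|$ over a $\gamma$-net of $\Theta$ of size at most $(C/\gamma)^3$.

Given the strategy, the last patrol is independent of $Y$. The average of the conditional expectations is therefore
$$\bar G(\theta)=\frac1K\sum_k\bigl(\omega_k(\theta-\theta^*)\cdot\mathbf z^{(k)}+R_k\bigr)\mathbf z^{(k)}.$$
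By the Azuma–Hoeffding inequality and a union bound, with probability $1-\delta$ we have $\|G-\bar G\|\le M\gamma$ at all net points, for all $t$. The function $\bar G$ is $2M$-Lipschitz, and $\|\bar G(\theta^*)\|\le2\beta$. Comparing $\hat\theta$ with the net point nearest to $\theta^*$ gives $\|\bar G(\hat\theta)\|\le2\beta+4M\gamma$.

If the strategies are $\kappa$-diverse, then
$$(\hat\theta-\theta^*)\cdot\bar G(\hat\theta)\ge\kappa\omega_0\|\hat\theta-\theta^*\|^2-2\beta\|\hat\theta-\theta^*\|.$$
Hence $\|\hat\theta-\theta^*\|\le4(\beta+M\gamma)/(\kappa\omega_0)$. $\square$

*Proof of Theorem 3.2.* We define the statistic with a centering parameter $b$, which is needed in Section 3.3. If fewer than $\ell$ attacks fall in $\{t,n\}$, set $Y=0$. Otherwise, let $J$ count the attacks on $t$ among the first $\ell$ attacks in $\{t,n\}$, and set
$$Y(\theta,b)=\binom\ell J^{-1}e^{-Jb}\sum_{k=0}^{r-1}\frac{\alpha_{Jk}}{k!}\prod_{i=1}^k(\theta\cdot\mathbf Z_i-b).\tag{2}$$
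This uses only the first $r-1$ patrols.

Let $y=\theta^*\cdot\mathbf z$, $q=D^{\mathbf p}(t)+D^{\mathbf p}(n)$, and $\varphi(q)=\Pr[\mathrm{Bin}(m,q)\ge\ell]$. The probability that $J$ is defined and equals $j$ is $\varphi(q)\binom\ell je^{jy}(1+e^y)^{-\ell}$. By independence,
$$\mathbb EY(\theta,b)=\frac{\varphi(q)}{(1+e^y)^\ell}\sum_{j=0}^\ell A_j(\theta\cdot\mathbf z-b)\,e^{j(y-b)}.\tag{3}$$
The function $\varphi$ is increasing, while
$$\varphi(q)/q^\ell=\sum_{k=\ell}^m\binom{k-1}{\ell-1}(1-q)^{k-\ell}$$
is nonincreasing. Since $2\rho\le q\le2e^{4B}\rho$, we get $\varphi_0\le\varphi(q)\le e^{4B\ell}\varphi_0$.

By (3) and Lemma 3.3, the statistic $Y(\theta,0)$ satisfies Lemma 3.4 with
$$M=2e^H,\qquad\omega_0=\varphi_0C^{-(r+\ell)},\qquad\beta=\varphi_0(C/r)^{r(\ell+1)}.$$
Taking $\gamma=\epsilon\kappa\omega_0/(8M)$ proves the theorem. $\square$

*Proof of the upper bounds in Theorem 3.1.* Apply Theorem 3.2 with $r=2\lfloor s/2\rfloor$ and $\ell=m$, and let $\epsilon\to0$. Since $r^r\ge(s/4)^s$, the first bound follows.

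For the second bound, let
$$\Lambda_t=\sum_{k=1}^m\frac1k\,\mathbf 1[\text{the first }k\text{ attacks miss }t].$$
Its expectation is the degree-$m$ truncation of the series $-\ln D^{\mathbf p}(t)=\sum_{k\ge1}(1-D^{\mathbf p}(t))^k/k$. The omitted tail lies in $[0,e^{-\rho m}/\rho]$. Hence $Y(\theta)=\theta\cdot\mathbf Z_1+\Lambda_t-\Lambda_n$ satisfies Lemma 3.4 with $\omega_0=1$ and $\beta=e^{-\rho m}/\rho$. Let $\gamma\to0$. $\square$

### 3.2 Indistinguishable Attackers

We now show that a change in the attacker can be hidden completely by a change in how the defender's strategy fluctuates.

Let $\pi$ be a strategy with coverage $p_1\ge\eta>0$ on target 1. For $v\in[0,1]$, let $\pi_v$ draw a patrol from $\pi$ and then remove target 1 with probability $v\eta/p_1$. This lowers the coverage of target 1 by $v\eta$ and leaves the other coverages unchanged.

**Theorem 3.5.** *There is an absolute constant $c\in(0,1)$ such that the following holds. Let $s,m\ge1$ and $N=(s+1)(m+1)$. Let $u$ be a linear attacker with $w_1=-1$, and obtain $u'$ by increasing $w_1$ by*
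$$\Delta=\left(\frac c{s+1}\right)^N\eta^{N-1}.$$
*For every $\pi$ with $p_1\ge\eta$, there are distributions $\mu,\mu'$ on $[0,1]$ such that a record has the same law under $(u,\pi_v)$ with $v\sim\mu$ as under $(u',\pi_v)$ with $v\sim\mu'$.*

The law of a record depends on only $N$ moments of $v$. Matching them is an interpolation problem, and the work lies in showing that its solution is nonnegative.

*Proof.* Under $u$, the log-odds of target 1 against all other targets together is $y(v)=y_0+\eta v$, for some $y_0$. Under $u'$ it is a function $y'(v)$ with $|y'(v)-y(v)|\le\Delta$. Conditional on missing target 1, the law of an attack depends neither on $v$ nor on which attacker is present. The probability of each patrol is affine in $v$.

A given record with $j$ attacks on target 1 therefore has probability $P(v)\psi_j(y(v))$ under $u$ and $P(v)\psi_j(y'(v))$ under $u'$. Here $P$ is a polynomial of degree at most $s$, and
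$$\psi_j(y)=\frac{e^{jy}}{(1+e^y)^m}.$$

Let $v_k=k/N$ for $0\le k<N$, and let $\mu'$ be uniform on these points. We seek $\mu$ of the form
$$\mu(v_k)=\frac1N+h_k\left(\frac{1+e^{y(v_k)}}{1+e^{y_0}}\right)^m.\tag{4}$$
The polynomials $\binom{Nv}a$, $0\le a\le s$, span those of degree at most $s$. Put $x_j=e^{j\eta/N}$. All record probabilities agree if, for $0\le a\le s$ and $0\le j\le m$,
$$\sum_kh_k\binom kax_j^k=\frac1N\sum_k\binom ka\frac{\psi_j(y'(v_k))-\psi_j(y(v_k))}{\psi_j(y_0)}.\tag{5}$$

Let $F(x)=\sum_{k<N}h_kx^k$. The left side of (5) equals $x_j^aF^{(a)}(x_j)/a!$. So (5) prescribes real values $b_{aj}$ for the Taylor coefficients $F^{(a)}(x_j)/a!$. We have $|(\ln\psi_j)'|\le m$, and all arguments of $\psi_j$ in (5) are within $2$ of $y_0$. The mean value theorem gives
$$|b_{aj}|\le2^Nme^{2m}\Delta.$$

This Hermite interpolation problem has a unique solution $F$, which is real. Put
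$$\Omega(z)=\prod_{j=0}^m(z-x_j)^{s+1},\qquad U_j(z)=\sum_{a=0}^sb_{aj}(z-x_j)^a,\qquad\varrho=\frac\eta{3N}.$$
The nodes satisfy $|x_j-x_{j'}|\ge3\varrho|j-j'|$, so the discs of radius $\varrho$ around them are disjoint. Hermite's formula reads
$$F(x)=\sum_{j=0}^m\frac1{2\pi i}\oint_{|z-x_j|=\varrho}\frac{U_j(z)}{\Omega(z)}\cdot\frac{\Omega(z)-\Omega(x)}{z-x}\,dz.$$

On the $j$th circle, $|U_j|\le2\max|b_{aj}|$. Using $j!(m-j)!\ge m!/2^m\ge((m+1)/(4e))^{m+1}$, we also have
$$|\Omega(z)|\ge\bigl(\varrho^{m+1}j!(m-j)!\bigr)^{s+1}\ge\left(\frac\eta{12e(s+1)}\right)^N.$$
The quotient $(\Omega(z)-\Omega(x))/(z-x)$ telescopes into $N$ products, each with $N-1$ factors of the form $x-x_{j'}$ or $z-x_{j'}$. All nodes lie in $[1,2]$. As a polynomial in $x$, the quotient thus has coefficients of total absolute value at most $N3^N$. Altogether,
$$\sum_k|h_k|\le(m+1)\varrho\cdot2^{N+1}me^{2m}\Delta\cdot N3^N\left(\frac{12e(s+1)}\eta\right)^N\le\bigl(C(s+1)\bigr)^N\eta^{1-N}\Delta=(Cc)^N,$$
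where $C$ is absolute.

For small $c$, this is at most $e^{-m}/N$. The factor multiplying $h_k$ in (4) is at most $e^m$, so $\mu\ge0$. Summing the matched probabilities over all records shows that $\mu$ has total mass one. $\square$

*Proof of the lower bounds in Theorem 3.1.* Let $\nu=1/(2n)$. The coverage vectors
$$\nu(1,\dots,1,1),\qquad\nu(2,\dots,2,1),\qquad\nu(1,\dots,1,2)\tag{6}$$
are $\nu^2$-separated. Their coordinates sum to at most one, so patrols of size at most one realize them.

Take $u_t(x)=-x$ for all $t$, and $\eta=\nu^2/4$. Cycle through the three strategies, and thin each period independently as in Theorem 3.5. The two attackers then produce identically distributed logs. Thinning changes each determinant by at most $2\eta$, so both sequences of strategies are $(\nu^4/408)$-diverse for $K\ge3$.

For one of the two attackers, any learner has error at least $\Delta/4$ with probability at least $1/2$. Since $(s+1)^{s+1}\le(6s)^s$, we have $\Delta/4\ge(c/s)^{s(m+1)}$ for some $c=c(n)$.

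Now let $s=1$. For $\sigma\in\{1,2\}$, take $u_t(x)=\nu-x$ for $t<n$, and $u_n(x)=\sigma(\nu-x)$. In each period, draw $q\in\{0,\nu/2\}$ and $v\in\{\pm\nu/2\}$ uniformly and independently. Use patrols of size at most one, with
$$p_t=\nu+q+v\quad(t<n),\qquad p_n=\nu+v/\sigma.$$
The resulting utilities are $-q-v$ and $-v$, so the law of the attacks depends only on $q$. Given $q$, the single patrol is therefore independent of the attacks, and its coverage is $(\nu+q,\dots,\nu+q,\nu)$. Hence the law of the log does not depend on $\sigma$, although the two slopes $w_n$ differ by one.

For each $\sigma$, the four possible points $(p_t,p_n)$ are not collinear. By the law of large numbers, the strategies are $\kappa_0(n)$-diverse with probability tending to one, for a suitable $0<\kappa_0(n)\le\nu^4/408$. Thus $\epsilon^*(1,m)\ge1/4$. $\square$

**Corollary 3.6.** *Fix $n,B,\kappa$ as in Theorem 3.1, and let $\epsilon\to0$. The least $d$ with $\epsilon^*(d,d)\le\epsilon$ is $(1+o(1))d_\epsilon$, where*
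$$d_\epsilon=\sqrt{\frac{2\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}}.$$
*For some $s=m=(1+o(1))d_\epsilon$, error $\epsilon$ is attainable with confidence $2/3$ from $\epsilon^{-2-o(1)}$ patrols and attacks in total.*

*Proof.* Theorem 3.1 gives $\ln(1/\epsilon^*(d,d))=d^2\ln d+O(d^2)$. Solving for $d$ proves the first claim. For the second, apply Theorem 3.2 with accuracy $\epsilon/2$, $r=2\lfloor d/2\rfloor$ and $\ell=d$. The second error term is at most $\epsilon/2$ for some $d=(1+o(1))d_\epsilon$. Since $\varphi_0=(2\rho)^d$, it suffices to take $K=e^{O(d)}\epsilon^{-2}\ln(1/\epsilon)$. $\square$

### 3.3 Three Drifting Strategies

We return to the proposal of grouping the data into seasons. A *seasonal log with drift $\eta$* has three labeled seasons of $K$ periods each. Every coverage vector in season $i$ is within $\eta$, in each coordinate, of an unknown coverage vector $\mathbf p^i$. The vectors $\mathbf p^1,\mathbf p^2,\mathbf p^3$ are $\lambda$-separated. The learner knows $\eta$ and $\lambda$. We define the resolution as before, with this promise in place of diversity.

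Fix $t<n$. Let $\hat{\mathbf z}_i$ be the average of the patrol vectors $\mathbf Z$ in season $i$. Let $b_i$ be the logarithm of the ratio of that season's attack counts on $t$ and $n$. The *pooled estimator* solves $\theta\cdot\hat{\mathbf z}_i=b_i$ for $i=1,2,3$. These are the equations of Haghtalab et al. [2016], with each season treated as one strategy.

**Theorem 3.7.** *Fix $n$, $B$, $0<\lambda\le1/(4n^2)$, $m\ge1$, and an odd $s\ge1$. As $\eta\to0$, the resolution of seasonal logs is $\Theta(\eta^{sm+s+m})$. The worst-case error of the pooled estimator, in the limit $K\to\infty$, is $\Theta(\eta^2)$.*

Here even $s=1$ is useful, because the season label replaces the extra patrol in Lemma 3.4.

*Proof.* Constants may depend on all the fixed parameters. Put $N=(s+1)(m+1)$, so that $N-1=sm+s+m$.

*Lower bound.* Apply Theorem 3.5 in each season, with $u_t(x)=-x$ and the strategies (6).

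*Upper bound.* Fix a small $\eta$. Each event below has probability tending to one as $K\to\infty$, uniformly over attackers and strategies.

By the Azuma–Hoeffding inequality, $\hat{\mathbf z}_i=\mathbf z(\mathbf p^i)+O(\eta)$ and $b_i=\theta^*\cdot\mathbf z(\mathbf p^i)+O(\eta)$. So, for a suitable constant $C_1$, the set
$$\Theta'=\{\theta\in\Theta:|\theta\cdot\hat{\mathbf z}_i-b_i|\le C_1\eta\text{ for }i=1,2,3\}$$
contains $\theta^*$. For every $\theta\in\Theta'$ and every period $k$ of season $i$, we have $\theta\cdot\mathbf z^{(k)}-b_i=O(\eta)$.

Use the statistic (2) with $r=s+1$ and $\ell=m$. Let $G_i(\theta)$ be the average of $Y(\theta,b_i)$ over season $i$, and let $\hat\theta$ minimize $\max_i|G_i|$ over $\Theta'$.

The statistic is bounded and Lipschitz on $\Theta\times[-H-1,H+1]$. By a net argument as in Lemma 3.4, its seasonal averages are within $\eta^{N-1}$ of the averages of (3), simultaneously for all $(\theta,b)$ in this set. In particular, this holds at the data-dependent value $b=b_i$. Lemma 3.3 now gives, uniformly on $\Theta'$,
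$$G_i(\theta)=W_i\,(\theta-\theta^*)\cdot\tilde{\mathbf z}_i+O(\eta^{N-1}).$$
Here $W_i\ge c$, and $\tilde{\mathbf z}_i$ is a convex combination of the vectors $\mathbf z^{(k)}$ of season $i$. Both may depend on $\theta$.

Thus $G_i(\theta^*)=O(\eta^{N-1})$. By minimality, $(\hat\theta-\theta^*)\cdot\tilde{\mathbf z}_i=O(\eta^{N-1})$ for each $i$. Each $\tilde{\mathbf z}_i$ is within $\eta$ of $\mathbf z(\mathbf p^i)$ in every coordinate, so for small $\eta$ their determinant is at least $\lambda/2$ in absolute value. Hence $\|\hat\theta-\theta^*\|=O(\eta^{N-1})$.

*Pooling.* Expand $D^{\mathbf p}$ around a season's mean coverage. The linear term averages to zero, so the pooled equations hold at $\theta^*$ up to $O(\eta^2)$ and sampling error. Separation then gives limiting error $O(\eta^2)$.

For the converse, take $u_t(x)=-x$ and the strategies (6). In the second season, let $p_1$ alternate between $2\nu-\eta$ and $2\nu+\eta$. Put $q=D^{\mathbf p^2}(1)$. Then $q<D^{\mathbf p^2}(n)$, so $q<1/2$. The pooled frequency of attacks on target 1 tends to
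$$q+\tfrac12q(1-q)(1-2q)\eta^2+O(\eta^4),$$
and the other targets keep their relative proportions. For $t=1$, the limit of $b_2$ therefore exceeds the true log-odds at $\mathbf p^2$ by $\frac12(1-2q)\eta^2+O(\eta^4)$. The pooled estimator fits this value exactly, so its error is $\Omega(\eta^2)$. $\square$

### 3.4 Learning the Optimal Strategy

Suppose the defender receives a known payoff $v_t(p_t)\in[-1,1]$ when $t$ is attacked, and let $\mathcal V(\mathbf p)=\sum_tD^{\mathbf p}(t)v_t(p_t)$. A good strategy might conceivably be found from much shorter periods than a good attacker model. In the worst case this is not so.

**Theorem 3.8.** *Fix $n,B,\kappa$ as in Theorem 3.1, let $s=m=d$, and let $\epsilon\to0$. For some $d=(1+o(1))d_\epsilon$, an $\epsilon$-optimal strategy can be found with confidence $2/3$ from $\epsilon^{-2-o(1)}$ periods of a $\kappa$-diverse log. In a game with two targets and one resource, $d\ge(1-o(1))d_\epsilon/\sqrt2$ is necessary, however many periods are available.*

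*Proof.* Theorem 3.7 of Haghtalab et al. [2016] states that optimizing against utilities with error $\epsilon'\le1/4$ yields an $8\epsilon'$-optimal strategy. Together with Corollary 3.6, this proves the first claim.

For the second, let $p_1+p_2\le1$ and $v_t(x)=x$, so that $\mathcal V$ is the probability of interception. The indistinguishable attackers in the proof of Theorem 3.1 have $u_2(x)=-x$ and $u_1(x)=-(1-a)x$, with $a\in\{0,\Delta\}$. Writing $\xi=p_1-p_2$, the defender's utilities are
$$\mathcal V_a(\mathbf p)=\frac{p_1+p_2}2+\frac\xi2\tanh\frac{ap_1-\xi}2.$$
Clearly $\max\mathcal V_0=\frac12$. Take $p_1+p_2=1$ and $\xi=\Delta/4$. Since $\tanh x\ge x/2$ on $[0,1]$, this shows that $\max\mathcal V_\Delta\ge\frac12+\Delta^2/128$.

If $\mathbf p$ is $\epsilon$-optimal for $\mathcal V_0$, then $\xi^2\le8\epsilon$. Hence
$$\mathcal V_\Delta(\mathbf p)\le\mathcal V_0(\mathbf p)+\frac{|\xi|\Delta}4\le\frac12+\frac{\Delta\sqrt{8\epsilon}}4.$$
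For $\epsilon\le10^{-5}\Delta^2$, no strategy is therefore $\epsilon$-optimal against both attackers. Since $\ln(1/\Delta)=d^2\ln d+O(d^2)$, success requires $(2+o(1))d^2\ln d\ge\ln(1/\epsilon)$. $\square$

## 4 Discussion

When strategies are unrecorded and drifting, no number of periods removes all worst-case error. The unavoidable error is nevertheless far smaller than the error of pooling. The information that pooling discards is which patrols and attacks occurred in the same period, so this grouping should be preserved when field data is stored.

Our model assumes that the strategy is constant within known periods, that observations are independent given the strategy, and that attacks are observed whether or not their targets were patrolled. We have not optimized the constants or run experiments, and the variance of the statistic (2) may be large at practical sample sizes.

Two gaps remain. For even $s$, our arguments place the drift exponent of Theorem 3.7 between $sm+s-1$ and $sm+s+m$. The reason is that the positivity in (1) needs an even power, so one patrol goes unused. The factor $\sqrt2$ in Theorem 3.8 is also open.
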